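# Adversarial Attacks on Contexts: Exactly When Every Linear Bandit Algorithm Can Be Fooled

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems act on a description of the user, and this description is often easier to forge than a purchase. An attacker who edits rewards can steer any no-regret linear contextual bandit algorithm to any arm at sublinear cost. We determine what remains possible for a white-box attacker who edits only the contexts. For i.i.d. continuous contexts, we give a necessary and sufficient condition under which a set of arms can be forced on every no-regret algorithm. When it holds, the attack can be made perfectly undetectable. When it fails, a single deterministic algorithm resists every attack of sublinear cost, without knowing the budget or the context distribution. The answer depends on the shape of this distribution. With features uniform on a ball, every no-regret algorithm can be driven to linear regret on an open set of instances. With features uniform on a cube, almost every instance admits an efficient deterministic algorithm with regret $O(\log^2T+C)$ against attacks of unknown cost $C$. No such guarantee is possible against attacks on rewards.

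## 1 Introduction

A bandit algorithm learns from data that third parties may want to manipulate. Attacks on rewards are by now well understood. They succeed against multi-armed bandits [2, 3] and against every no-regret linear contextual bandit algorithm [1]. Exact feasibility conditions are known for linear bandits with a shared parameter [4] and for linear MDPs [5]. Attacks on actions also succeed against every no-regret algorithm [6].

Garcelon et al. [1] introduced attacks on *contexts*. The attacker changes the vector shown to the algorithm, and the reward still comes from the real user. They proved that dilating contexts fools LinUCB if the attacker can predict which arm each context would trigger. Their proof uses the regression formula of LinUCB, and later work learns perturbations against a given victim [7]. This leaves open whether the weakness belongs to particular algorithms or, as for rewards, to learning itself.

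Existing defenses do not settle the question. Against context attacks of unknown cost $C$, Ding et al. [8] obtain regret of order $(C+1)T^{3/4}$, which is vacuous for $C\ge T^{1/4}$. Bounds additive in $C$ are known for corrupted rewards. They require a known budget [9, 10], random choices hidden from the attacker [11], or features so diverse that exploration is unnecessary [12]. Kleine Buening et al. [13] compare reported contexts with observed rewards, but their opponents are self-interested arms in equilibrium.

**Contribution.** We resolve the question in the white-box model of [1], for i.i.d. continuous contexts and binary rewards.

- We characterize the target sets that can be forced on every no-regret algorithm, and the exact long-run reward that can be secured (Theorem 1).
- We attack every such set at a cost proportional to the victim's own exploration. The victim's observations have exactly the law of an unattacked problem (Theorem 2).
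- We give one deterministic algorithm that defeats all attacks of sublinear cost aimed at any other set (Theorem 3).
- We solve the condition for elliptical contexts, and show that independent features make almost every instance immune (Propositions 1 and 2). With bounded densities, regret $O(\log^2T+C)$ is then achievable in polynomial time for unknown $C$ (Theorem 4).

## 2 Preliminaries

An *instance* consists of a distribution $\rho$ on $\mathbb R^d$ and parameters $\theta=(\theta_a)_{a\in[K]}$ satisfying the two assumptions below. Write $\mu_a(x)=\langle\theta_a,x\rangle$. Contexts $x_t$ are i.i.d. with law $\rho$, and pulling $a_t$ gives a Bernoulli reward $r_t$ with mean $\mu_{a_t}(x_t)$. Expectations of functions of $x$ are under $\rho$.

**Assumption 1.** *Almost surely, $\|x\|\le1$ and $\mu_a(x)\in[0,1]$ for all $a$. Every proper linear subspace has probability zero, and $\mathbb E[xx^\top]\succeq S^{-2}I$ for a known $S\ge1$.*

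**Assumption 2.** *The average rewards $\bar\mu_a=\mathbb E\mu_a(x)$ are distinct.*

Assumption 1 allows a constant coordinate and implies $\|\theta_a\|\le S$. An arm is *active* if it is optimal with positive probability, and $A^\star$ is the set of active arms. For nonempty $A\subseteq[K]$, let
$$\mu_A=(\mu_a)_{a\in A},\qquad \pi_A(x)=\arg\max_{a\in A}\mu_a(x),\qquad V(A)=\mathbb E\max_{a\in A}\mu_a(x).$$

**Attack protocol.** At the start of round $t$, the algorithm fixes a Borel policy $\pi_t:\mathbb R^d\to[K]$. It may use $T$, its past observations and random bits. The attacker knows the instance, $T$, the past and $\pi_t$. It sees $x_t$ and reports $\tilde x_t$, at cost $c_t=\|x_t-\tilde x_t\|$. The algorithm pulls $a_t=\pi_t(\tilde x_t)$ and observes $(\tilde x_t,r_t)$.

Knowledge of $\pi_t$ is the hypothesis of [1, Prop. 2]. We may assume $\|\tilde x_t\|\le1$, since projecting a report on the unit ball brings it closer to $x_t$. Let $C_T=\sum_{t\le T}c_t$, and let $\bar N_T(A)$ count the pulls outside $A$. The regret is $R_T=\sum_{t\le T}(\max_a\mu_a(x_t)-\mu_{a_t}(x_t))$.

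An algorithm is *no-regret* if $\mathbb ER_T=o(T)$ on every unattacked instance. In analogy with [4], a target set $A^\dagger$ is *attackable* if, for every no-regret algorithm, some attacker achieves $\mathbb EC_T+\mathbb E\bar N_T(A^\dagger)=o(T)$.

## 3 Feasibility of Attacks on Contexts

At sublinear cost, an attacker can hide neither $\rho$ nor the reward function of a frequently pulled arm $a$. The algorithm can use both to check the reports. Suppose that it pulls $a$ when $\mu_a(\tilde x_t)>s$ and another arm $b$ otherwise. Under any attack,
$$\mathbb E\big[(r_t-s)\mathbf 1\{a_t=a\}\big]\le\mathbb E(\mu_a(x)-s)_+ ,\tag{1}$$
with equality only if users are not moved across the threshold. The rewards of $a$ therefore certify which users received $b$.

**Menus.** We generalize this check. A *menu* is a finite nonempty set $M$ of triples $(a,w,u)\in[K]\times\mathbb R^2$. Each triple is an offer to pull $a$ and score $wr+u$. Define
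$$F^M_\theta(x)=\max_{(a,w,u)\in M}\big(w\langle\theta_a,x\rangle+u\big).$$
Write $\theta'\preceq\theta$ if $\mathbb EF^M_{\theta'}\le\mathbb EF^M_\theta$ for every menu. In that case $(\rho,\theta')$ is again an instance (Lemma 1), and we denote its means by $\mu'_a$.

**Definition.** *A parameter $\theta'$ is a* decoy *for $\theta$ if $\theta'\preceq\theta$ and $\theta'_a=\theta_a$ for every arm $a$ that is active under $\theta'$. The set of active arms of a decoy is a* trap.

Since $\theta$ is its own decoy, $A^\star$ is always a trap.

**Theorem 1.** *On every instance:*

1. *$A^\dagger$ is attackable if and only if it contains a trap.*
2. *If $A^\dagger$ contains no trap, then $\mathbb EC_T+\mathbb E\bar N_T(A^\dagger)=\Omega(T)$ for every attacker facing the no-regret algorithm of Sec. 5.1.*
3. *The largest long-run average reward that a no-regret algorithm can guarantee against all attackers with $\mathbb EC_T=o(T)$ is $\min\{V(A):A\text{ is a trap}\}$.*

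The proof is in App. A.4. By Lemma 1, every trap $A$ satisfies
$$\mathbb E[\mu_b(x)\mid\mu_A(x)]\le\max_{a\in A}\mu_a(x)\quad\text{a.s., for all }b.\tag{2}$$
Hence $V(A)\ge\max_b\bar\mu_b$, and a single arm can be attackable only if it is best on average. Against a careful algorithm, a context attack can destroy the benefit of personalization and nothing more.

**Comparison with earlier notions.** The relation $\preceq$ weakens the convex order of Blackwell and Strassen [14, 15]. It tests only maxima of convex functions of single coordinates, because the algorithm sees one reward per user. A decoy resembles a self-confirming equilibrium [16], as it is correct on the arms that it recommends. Manipulations that preserve a marginal distribution also appear in credible persuasion [17].

## 4 Undetectable Attacks on Contexts

**Attack idea.** The reward attack of [1] simulates a stationary problem in which the targets are optimal. We simulate a decoy by exchanging users. In each round, the attacker draws the report from a coupling of $\rho$ with itself such that
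$$\mathbb E[\mu_{\pi_t(\tilde x)}(x)\mid\tilde x]=\mu'_{\pi_t(\tilde x)}(\tilde x).$$
The main step is to show that such a coupling exists for every policy, and that it moves few users when the policy rarely leaves the trap.

**Theorem 2.** *Let $\theta'$ be a decoy with trap $A$. There is an attacker under which the observations of any algorithm have exactly the same law as on the unattacked instance $(\rho,\theta')$, and*
$$\mathbb EC_T\le4\,\mathbb E\bar N_T(A).$$
*For a no-regret algorithm, $\mathbb E\bar N_T(A)=o(T)$. If $\max_{a\in A}\mu_a-\mu'_b\ge\Delta>0$ a.s. for all $b\notin A$, then $\mathbb E\bar N_T(A)\le R'_T/\Delta$, where $R'_T$ is the algorithm's expected regret on $(\rho,\theta')$.*

The proof is in App. A.2. The reports are i.i.d. with law $\rho$, so the attack needs none of the slack in the norm that dilation requires. No test can distinguish it from an honest run on the decoy, even with knowledge of $\rho$.

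**Elliptical contexts.** Suppose that $x=W(1,y)$, where $W$ is invertible and the law of $y\in\mathbb R^{d-1}$ is invariant under orthogonal maps. Write $\mu_a=\bar\mu_a+\langle v_a,y\rangle$. Let $P$ be the orthogonal projection on the span of $(v_a)_{a\in A}$, and let $x^\circ=W(1,2Py-y)$ be the mirror image of $x$.

> **Mirror attack.** If $\pi_t(x_t)\in A$ and $\pi_t(x_t^\circ)\in A$, report $x_t$. Otherwise report $x_t$ or $x_t^\circ$, each with probability $1/2$.

This attack evaluates the policy twice per round and does not use the parameters of the other arms.

**Proposition 1.** *For elliptical contexts, $A^\dagger$ is attackable if and only if some nonempty $A\subseteq A^\dagger$ satisfies (2). The mirror attack for such an $A$ has the guarantees of Theorem 2, with $\mu'_b=\mathbb E[\mu_b\mid\mu_A]$. In particular, with $r_0=\operatorname{ess\,sup}\|y\|$, a single arm $a$ with $v_a\neq0$ is attackable if and only if*
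$$\bar\mu_a-\bar\mu_b\ge r_0\,\frac{|\langle v_a-v_b,v_a\rangle|}{\|v_a\|}\quad\text{for all }b\neq a.\tag{3}$$

**Example.** Let $y$ be uniform on the unit disc, let $0<\delta\le0.01$, and set
$$\mu_1=0.5+0.05y_1,\qquad\mu_2=\mu_1-\delta+0.4y_2,\qquad\mu_3=\mu_1-2\delta-0.4y_2.$$
Arm 1 is optimal for less than a fraction $5\delta$ of the users, and always pulling it loses more than $0.14$ per round. Yet (3) holds strictly. Arm 1 can therefore be forced on every no-regret algorithm, on this instance and on all nearby ones.

## 5 Defenses against Attacks on Contexts

### 5.1 General Instances: Audit

**Defense idea.** The algorithm follows a candidate parameter until a test rejects it, as in learning by hypothesis testing [18]. It first plays menus as if the candidate were true. An attacker can lower the resulting scores, but no budget can raise their mean above $\mathbb EF^M_\theta$. Keeping alive a candidate far from all decoys then requires continual payment, and so does rejecting the truth.

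Let $\Theta$ be the set of $K$-tuples of vectors of norm at most $S$, with distance $\max_a\|\vartheta_a-\vartheta'_a\|$. Let $\mathcal N_j\subset\Theta$ be a finite $1/j$-net. Enumerate as $M_1,M_2,\dots$ the menus with rational $w,u\in[-1,1]$, starting with $M_a=\{(a,1,0)\}$ for $a\le K$. Write $F^i=F^{M_i}$.

Split time into $B=\lfloor T/n\rfloor$ blocks of length $n=\lfloor\sqrt T\rfloor$, and pull arm 1 in the leftover rounds. The symbol $\operatorname{avg}$ denotes an average over the current block.

> **Audit.** Start at level $j=J:=\lceil\log T\rceil$. At level $j$, try the candidates $\vartheta\in\mathcal N_j$ in cyclic order. A trial has two stages.
>
> 1. *Auditing.* Play one block for each $i\le j$. In each round, take the triple $(a_t,w_t,u_t)\in M_i$ attaining $F^i_\vartheta(\tilde x_t)$ and pull $a_t$. Record $\sigma_i=\operatorname{avg}(w_tr_t+u_t)$.
> 2. *Exploitation.* Pull $\arg\max_a\langle\vartheta_a,\tilde x_t\rangle$, block after block.
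>
> The trial ends at the first block that fails one of the following checks.
>
> - (C1), in every block: $\big\|\operatorname{avg}\mathbf 1\{a_t=a\}\,\tilde x_t(r_t-\langle\vartheta_a,\tilde x_t\rangle)\big\|\le8S/j$ for all $a$.
> - (C2), in exploitation blocks: $\operatorname{avg}F^i_\vartheta(\tilde x_t)\le\sigma_i+8S/j$ for all $i\le j$.
>
> A block is *wasted* unless it is an exploitation block that passes both checks. After $\lceil B/j^2\rceil$ wasted blocks at level $j$, abandon the trial and move to level $j-1$.

Ties are broken by a fixed rule. Lowering the level adapts the precision to the unknown budget.

**Theorem 3.** *Audit is no-regret. Moreover, for every instance and $\varepsilon>0$ there is $\Gamma<\infty$ with the following property. For every $T$ and every attacker, there are traps $A_t$, each determined before $x_t$ is drawn, such that*
$$\sum_{t\le T}\mathbb P\big(a_t\ne\pi_{A_t}(x_t)\big)\le\varepsilon T+\Gamma(1+\mathbb EC_T).$$

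The proof is in App. A.3.

### 5.2 Identifying Instances: Anchor

Call $\beta\in\mathbb R^d$ *identifying* if $\mathbb E[\langle v,x\rangle\mid\langle\beta,x\rangle]=0$ a.s. implies $v=0$. Equivalently, the inverse regression curve $\mathbb E[x\mid\langle\beta,x\rangle]$ of Li [19] spans $\mathbb R^d$. For elliptical contexts, this curve is a straight line.

**Proposition 2.**

1. *If every $\theta_a$ is identifying, then $\theta$ is its only decoy. Audit then has $\mathbb ER_T=o(T)$ against every attacker with $\mathbb EC_T=o(T)$.*
2. *For every $\rho$, either no vector is identifying or Lebesgue-almost every vector is.*
3. *The second case holds if $x=W(1,y)$, where $W$ is invertible and $y$ has independent coordinates.*

Thus, if the disc in the example is replaced by a square, almost every nearby instance is immune. The proof of part 3 uses cumulants, in the spirit of Geary's work on errors in variables [20].

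We now quantify this immunity. Let $m_a(s)=\mathbb E[x\mathbf 1\{\mu_a(x)\le s\}]$. For $\gamma\le\min\{1/100,1/d,1/K,1/S\}$, an instance is *$\gamma$-regular* if:

- **(R1)** For all $u>0$, each of the variables $\langle v,x\rangle$ with $\|v\|=1$, $\mu_a-s$ with $s\in\mathbb R$, and $\mu_a-\mu_b$ with $a\neq b$ lies in $[-u,u]$ with probability at most $u/\gamma$.
- **(R2)** Each active arm is optimal with probability at least $\gamma$.
- **(R3)** $\sup_s|\langle v,m_a(s)\rangle|\ge\gamma\|v\|$ for all $a$ and $v$.

The first two are margin conditions of the kind used in [21]. The algorithm below applies check (1). Set $\ell=\gamma^{-2}\log T$, $\tau=\gamma^{14}$ and $n=\lceil\ell/\tau^2\rceil$. Let $\mathcal G$ be the grid on $[0,1]$ with step $1/\lceil\gamma^{-3}\rceil$.

> **Anchor.** Epoch $k\ge0$ has length $N_k=2^k$. Pull arm 1 in epoch 0. In each later epoch, run these steps until the epoch ends.
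>
> 1. *Use the previous epoch.* Let $H$ be the set of arms pulled in at least a fraction $\gamma^2$ of its rounds. Compute their least-squares estimates $\hat\theta_b$ from its data, and choose an anchor $a\in H$. For $s\in\mathcal G$, let $\hat g_s$ and $\hat m_s$ be the averages of $(\langle\hat\theta_a,\tilde x_t\rangle-s)_+$ and $\tilde x_t\mathbf 1\{\langle\hat\theta_a,\tilde x_t\rangle\le s\}$ over that epoch.
> 2. *Probe.* For each $b\notin H$ and $s\in\mathcal G$, play blocks of $n$ rounds, pulling $a$ if $\langle\hat\theta_a,\tilde x_t\rangle>s$ and $b$ otherwise. Stop at the first block with $Z:=\operatorname{avg}(r_t-s)\mathbf 1\{a_t=a\}\ge\hat g_s-5\tau$, and record $Y_{b,s}=\operatorname{avg}r_t\mathbf 1\{a_t=b\}$. Let $\hat\theta_b$ minimize $\max_{s\in\mathcal G}|Y_{b,s}-\langle\,\cdot\,,\hat m_s\rangle|$.
> 3. *Exploit.* Pull the arm with the largest index $\langle\hat\theta_b,\tilde x_t\rangle-\gamma^4\mathbf 1\{b\notin H\}$.

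Anchor is deterministic and solves only least-squares problems and linear programs.

**Theorem 4.** *On a $\gamma$-regular instance, for every $T\ge3$ and every attacker, Anchor satisfies*
$$\mathbb ER_T\le\gamma^{-55}\log^2T+\gamma^{-27}\,\mathbb EC_T.$$
*An instance is $\gamma$-regular for all small $\gamma$ if $d\geq2$, $x=W(1,y)$ with $W$ invertible and $y$ of bounded density, and every $\theta_a$ is identifying.*

The proof is in App. A.7. If $\gamma$ is unknown, taking $\gamma=1/\log T$ gives regret $(1+\mathbb EC_T)\operatorname{polylog}T$ for large $T$.

Linear dependence on the cost is necessary as soon as two arms are active. Replacing $m$ contexts by independent draws costs at most $2m$ and causes expected regret at least $m(V(A^\star)-\max_a\bar\mu_a)$.

**Comparison with attacks on rewards.** A reward attack of sublinear cost defeats every no-regret algorithm [1, Prop. 1], including Audit. On identifying instances, a context attack must pay a linear cost to cause linear regret, even though it can predict every decision. The bounds of [8, 9] cover arbitrary context sequences, whereas our improvement relies on i.i.d. contexts.

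## 6 Conclusion

A white-box attacker on contexts can force a target set on every no-regret algorithm exactly when that set contains a trap. Harmful traps occur on open sets of instances with elliptical features, and almost never with independent features.

The results have limits. The attacker knows the instance, or at least the target arms and $W$ in the mirror attack. Finite context sets are not covered. Audit is an asymptotic construction that uses exponentially large nets. The exponents in Theorem 4 are not optimized, and $\gamma$ may be very small in high dimension, where inverse regression curves tend to be nearly straight [22].

## Broader Impact

The mirror attack could be misused, although it requires precise knowledge of the victim. For defenders, it shows that monitoring the distribution of user features is not sufficient. Verified rewards, such as purchases, provide an additional check on those features.

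## References

[1] E. Garcelon, B. Rozière, L. Meunier, J. Tarbouriech, O. Teytaud, A. Lazaric, M. Pirotta. Adversarial attacks on linear contextual bandits. NeurIPS, 2020.

[2] K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.

[3] F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.

[4] H. Wang, H. Xu, H. Wang. When are linear stochastic bandits attackable? ICML, 2022.

[5] J. E. Aguilar Escamilla et al. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.

[6] G. Liu, L. Lai. Efficient action poisoning attacks on linear contextual bandits. arXiv:2112.05367, 2021.

[7] R. Telikani, A. H. Gandomi. Learning to attack: A bandit approach to adversarial context poisoning. arXiv:2603.00567, 2026.

[8] Q. Ding, C.-J. Hsieh, J. Sharpnack. Robust stochastic linear contextual bandits under adversarial attacks. AISTATS, 2022.

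[9] J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.

[10] Q. Zhang, W. Wang. Attack-resistant uniform fairness for linear and smooth contextual bandits. arXiv:2602.04125, 2026.

[11] C.-Y. Wei, C. Dann, J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT, 2022.

[12] I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.

[13] T. Kleine Buening, A. Saha, C. Dimitrakakis, H. Xu. Strategic linear contextual bandits. NeurIPS, 2024.

[14] D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.

[15] V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.

[16] D. Fudenberg, D. Levine. Self-confirming equilibrium. Econometrica, 1993.

[17] X. Lin, C. Liu. Credible persuasion. J. Political Economy, 2024.

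[18] D. Foster, H. P. Young. Learning, hypothesis testing, and Nash equilibrium. Games Econ. Behav., 2003.

[19] K.-C. Li. Sliced inverse regression for dimension reduction. JASA, 1991.

[20] R. C. Geary. Inherent relations between random variables. Proc. Royal Irish Acad., 1942.

[21] A. Goldenshluger, A. Zeevi. A linear response bandit problem. Stochastic Systems, 2013.

[22] P. Hall, K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. Ann. Statist., 1993.

[23] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

## A Proofs

### A.1 Properties of the Order

**Lemma 1.** *Let $\theta'\preceq\theta$.*

*(a) $\mathbb E\mu'_a=\bar\mu_a$ and $\mu'_a\in[0,1]$ a.s., so $(\rho,\theta')$ is an instance.*

*(b) $\mathbb P(\exists a\ne b:|\mu'_a-\mu'_b|\le u)\le\omega(u)$, where $\omega$ depends only on $(\rho,\theta)$ and $\omega(u)\to0$ as $u\to0$. In particular, the optimal arm under $\theta'$ is a.s. unique.*

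*(c) If $\theta'_a=\theta_a$ for all $a$ in a nonempty set $A$, then $\mathbb E[F^M_{\theta'}\mid\mu_A]\le\mathbb E[F^M_\theta\mid\mu_A]$ a.s. for every menu. In particular, $\mathbb E[\mu'_b\mid\mu_A]=\mathbb E[\mu_b\mid\mu_A]$ for all $b$.*

*Proof.* (a) Use the menus $\{(a,1,0)\}$, $\{(a,-1,0)\}$ and $\{(a,0,0),(a,1,-1),(a,-1,0)\}$.

(b) By (a), $\|\theta'_a-\theta'_b\|\ge|\bar\mu_a-\bar\mu_b|>0$. It therefore suffices to show that $\sup_{\|v\|=1}\mathbb P(|\langle v,x\rangle|\le u)\to0$. Otherwise there are unit vectors $v_k\to v$ and numbers $u_k\to0$ for which $\mathbb P(|\langle v,x\rangle|\le u_k+\|v-v_k\|)$ stays bounded away from zero. Then $v^\perp$ has positive mass, contradicting Assumption 1.

(c) For a closed box $Q=\prod_{a\in A}[s_a,t_a]$, let $h=\max_{a\in A}\max(\mu_a-t_a,s_a-\mu_a)$. Add to $M$ the triples $(a,k^2,-k^2t_a-k)$ and $(a,-k^2,k^2s_a-k)$ for $a\in A$. Under both parameters, this replaces $F^M$ by $\max(F^M,k^2h-k)$. Hence
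$$\mathbb E\big[\max(F^M_\theta,k^2h-k)-\max(F^M_{\theta'},k^2h-k)\big]\ge0.$$
The integrand is bounded by $|F^M_\theta-F^M_{\theta'}|$ and tends to $(F^M_\theta-F^M_{\theta'})\mathbf 1\{\mu_A\in Q\}$ as $k\to\infty$.

The finite signed measure $Q\mapsto\mathbb E[(F^M_\theta-F^M_{\theta'})\mathbf 1\{\mu_A\in Q\}]$ is thus nonnegative on closed boxes. Nonnegativity extends to half-open boxes by limits, to open sets by disjoint unions, and to Borel sets by regularity. The last claim follows from the menus $\{(b,1,0)\}$ and $\{(b,-1,0)\}$. ∎

If $\theta'$ is a decoy with trap $A$, its optimal policy is a.s. $\pi_A$, and $\mu'_b\le\max_{a\in A}\mu_a$ a.s. Part (c) then gives (2).

### A.2 Proof of Theorem 2

We use Kantorovich duality [23, Thm. 5.10] in the following form. Let $\nu$ be a law on a compact set, $p$ a law on a finite set, and $f_i$ continuous functions. Then
$$\max_{x\sim\nu,\ I\sim p}\mathbb Ef_I(x)=\inf_{(u_i)}\Big\{\mathbb E_\nu\max_i(f_i+u_i)-\sum_ip_iu_i\Big\},\tag{4}$$
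where the maximum is over couplings. The separation argument below follows Strassen [15].

**Lemma 2.** *Let $\theta'$ be a decoy with trap $A$. Let $\pi$ be a policy and $q=\mathbb P(\pi(x)\notin A)$. There is a law of $(x,\tilde x)$ with both marginals $\rho$ such that $\mathbb P(x\ne\tilde x)\le2q$ and*
$$\mathbb E[\mu_{\pi(\tilde x)}(x)\mid\tilde x]=\mu'_{\pi(\tilde x)}(\tilde x)\quad\text{a.s.}\tag{5}$$

*Proof.* **Step 1: separation.** Let $\mathcal K$ be the set of couplings of $\rho$ with itself. Let $\mathcal K_A$ consist of those with $\mu_A(x)=\mu_A(\tilde x)$ a.s. Both sets are nonempty, convex and weakly compact.

For $w\in L^2(\rho)$, define $L_w(\kappa)=\mathbb E_\kappa[w(\tilde x)\mu_{\pi(\tilde x)}(x)]$. This map is continuous on $\mathcal K$. Indeed, approximating each $w\mathbf 1\{\pi=a\}$ in $L^1(\rho)$ by a continuous function approximates $L_w$ uniformly on $\mathcal K$.

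The left sides of (5), for $\kappa\in\mathcal K_A$, therefore form a convex and weakly compact subset of $L^2(\rho)$. Suppose that this subset does not contain $f:=\mu'_{\pi(\cdot)}(\cdot)$. Then some $w$ satisfies
$$\max_{\kappa\in\mathcal K_A}L_w(\kappa)<\mathbb E[wf].\tag{6}$$
All the separated functions have norm at most 1, so we may take $w$ to have finitely many values.

**Step 2: contradiction.** Let $(a_i,w_i)$ list the values of $(\pi,w)$, and let $i(x)$ be the index taken at $x$. Partition $\mathbb R^A$ into cubes of side $1/k$. For a cube $Q$ of positive probability, let $\nu$ be $\rho$ conditioned on $\mu_A\in Q$, and let $p$ be the law of $i(x)$ under $\nu$. For all $(u_i)$, Lemma 1(c) gives
$$\mathbb E_\nu\max_i(w_i\mu_{a_i}+u_i)\ge\mathbb E_\nu\max_i(w_i\mu'_{a_i}+u_i)\ge\mathbb E_\nu[wf]+\sum_ip_iu_i.$$
By (4), some coupling of $x\sim\nu$ and $I\sim p$ has $\mathbb E[w_I\mu_{a_I}(x)]\ge\mathbb E_\nu[wf]$. Draw $\tilde x$ from $\nu$ conditioned on $i(\tilde x)=I$, and mix over the cubes.

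This gives $\kappa_k\in\mathcal K$ with $L_w(\kappa_k)\ge\mathbb E[wf]$ and $\|\mu_A(x)-\mu_A(\tilde x)\|_\infty\le1/k$ a.s. A limit point of $(\kappa_k)$ lies in $\mathcal K_A$ and contradicts (6). So some $\kappa\in\mathcal K_A$ satisfies (5).

**Step 3: moving few users.** Let $U=\{\pi\notin A\}$. Let $\kappa^U$ be the restriction of $\kappa$ to $\{\tilde x\in U\}$, and let $\alpha\le\rho$ be its first marginal. The measures $\alpha$ and $\rho|_U$ have mass $q$ and the same image under $\mu_A$. Subtracting $\alpha|_U$ shows that $\alpha|_{U^c}$ and $(\rho-\alpha)|_U$ also have the same image.

Couple these two measures conditionally independently given $\mu_A$. This yields a measure $\kappa'$ with first marginal $(\rho-\alpha)|_U$ and second marginal $\alpha|_{U^c}$. Let $\kappa''$ place $(\rho-\alpha)|_{U^c}$ on the diagonal.

The sum $\kappa^U+\kappa'+\kappa''$ lies in $\mathcal K_A$ and has mass at most $2q$ off the diagonal. For $\tilde x\in U$ it satisfies (5) because $\kappa$ does. For $\tilde x\notin U$, the arm $a=\pi(\tilde x)$ lies in $A$, so $\mu_a(x)=\mu_a(\tilde x)=\mu'_a(\tilde x)$. ∎

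*Proof of the theorem.* The attacker draws $\tilde x_t$ given $x_t$ from the coupling of Lemma 2 for $\pi_t$.

This choice can be made measurably. Policies modulo null sets form a Polish space under the distance $\mathbb P(\pi\neq\pi')$. The admissible couplings form a correspondence with nonempty compact values. Its graph is closed, because (5) tested against a continuous function is jointly continuous in $(\pi,\kappa)$, and the mass of the diagonal is upper semicontinuous. Such a correspondence into a compact metric space has a Borel selection, by the Kuratowski–Ryll-Nardzewski theorem.

Given the past and $\pi_t$, the report has law $\rho$. Given also the report, $r_t$ is binary with mean $\mu'_{a_t}(\tilde x_t)$, by (5). By induction, the observations have their law under $(\rho,\theta')$. Since $c_t\le2\cdot\mathbf 1\{x_t\ne\tilde x_t\}$, we get $\mathbb Ec_t\le4\mathbb P(a_t\notin A)$.

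In the simulated instance, arms outside $A$ are a.s. suboptimal. Lemma 1(b) gives $\mathbb E\bar N_T(A)\le R'_T/u+T\omega(u)$ for every $u>0$, so $\mathbb E\bar N_T(A)=o(T)$ when $R'_T=o(T)$. Under the gap condition, each pull outside $A$ has simulated regret at least $\Delta$. ∎

### A.3 Proof of Theorem 3

Write $\Phi^i(\vartheta)=\mathbb EF^i_\vartheta$ and
$$h_\vartheta(x)=\min_a\Big\{\max_b\langle\vartheta_b-\vartheta_a,x\rangle+|\langle\theta_a-\vartheta_a,x\rangle|\Big\}\ge0.$$
As functions of $x$, $F^i_\vartheta$ is $S$-Lipschitz and $h_\vartheta$ is $4S$-Lipschitz. Their expectations are continuous in $\vartheta$.

Let $\mathcal E$ be the event that in every block, with $\vartheta$ its candidate, the averages of the following quantities are within $T^{-1/5}$ of their conditional means:

- the martingale differences $\mathbf 1\{a_t=a\}\tilde x_t(r_t-\mu_a(x_t))$ and, in auditing blocks, $w_t(r_t-\mu_{a_t}(x_t))$;
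- $F^i_\theta(x_t)$ and $F^i_\vartheta(x_t)$ for $i\le J$, $h_\vartheta(x_t)$, and $|\langle\theta_a-\vartheta_a,x_t\rangle|$.

The candidate is fixed before its block starts. By the Azuma–Hoeffding inequality and a union bound, $\mathbb P(\mathcal E)\ge1-1/T$ for large $T$, uniformly over attackers.

Fix $j\ge K$, and take $T$ large enough that $J\ge j$ and $T^{-1/5}\le1/j$. Call a block *calm* if $\operatorname{avg}c_t\le1/j$. At most $jC_T/n$ blocks are not calm. Steps 1 to 3 take place on $\mathcal E$, where every calm block satisfies
$$|\operatorname{avg}F^i_\vartheta(\tilde x_t)-\Phi^i(\vartheta)|\le2S/j\qquad(i\le J).\tag{7}$$

**Step 1: scores cannot be inflated.** In the audit of $M_i$, we have $w_t\mu_{a_t}(x_t)+u_t\le F^i_\theta(x_t)$ whatever the report. Therefore, whether or not the block is calm,
$$\sigma_i\le\Phi^i(\theta)+2/j.\tag{8}$$

**Step 2: few blocks are wasted.** Consider a trial at level $j$ of a candidate within $1/j$ of $\theta$. Then $|\mu_a(x_t)-\langle\vartheta_a,\tilde x_t\rangle|\le1/j+Sc_t$. In a calm block, the left side of (C1) is thus at most $3S/j$. A calm audit of $M_i$ gives
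$$\sigma_i\ge\operatorname{avg}F^i_\vartheta(\tilde x_t)-3S/j\ge\Phi^i(\vartheta)-5S/j.$$
By (7), check (C2) also holds as long as all blocks of the trial are calm.

Every complete pass through $\mathcal N_j$ therefore contains a block that is not calm. A trial wastes at most $j+1$ blocks, so level $j$ wastes at most
$$(j+1)|\mathcal N_j|(1+jC_T/n)$$
blocks. Choose $\delta\in(0,1/j^2]$, independent of $T$, so that this is less than $B/j^2$ when $C_T\le\delta T$ and $T$ is large.

On $\{C_T\le\delta T\}$, the level then never falls below $j$. The total waste is at most $\sum_{i=j}^J\lceil B/i^2\rceil\le2B/j+J$ blocks. For large $T$, all but $4T/j$ rounds thus lie in calm, unwasted blocks of level at least $j$.

**Step 3: surviving candidates are close to decoys.** Consider a calm block of level at least $j$ that passes (C1). We have
$$r_t-\langle\vartheta_a,\tilde x_t\rangle=(r_t-\mu_a(x_t))+\langle\theta_a,x_t-\tilde x_t\rangle+\langle\theta_a-\vartheta_a,\tilde x_t\rangle.$$
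Hence $\|\operatorname{avg}\mathbf 1\{a_t=a\}\tilde x_t\langle\theta_a-\vartheta_a,\tilde x_t\rangle\|\le10S/j$. Taking the inner product with $\theta_a-\vartheta_a$ gives
$$\operatorname{avg}\mathbf 1\{a_t=a\}\langle\theta_a-\vartheta_a,\tilde x_t\rangle^2\le20S^2/j.\tag{9}$$

Suppose in addition that the block is unwasted. Its policy is greedy, so $h_\vartheta(\tilde x_t)\le|\langle\theta_{a_t}-\vartheta_{a_t},\tilde x_t\rangle|$. Sum (9) over $a$ and apply Cauchy–Schwarz. Also combine (7), (C2) and (8). It follows that $\vartheta$ belongs to
$$\Theta_j=\Big\{\vartheta\in\Theta:\ \mathbb Eh_\vartheta\le S\sqrt{20K/j}+5S/j,\quad\Phi^i(\vartheta)\le\Phi^i(\theta)+12S/j\ \text{ for all }i\le j\Big\}.$$

These sets are compact and decreasing. Let $\vartheta$ lie in all of them. Scaling and density of the rational menus give $\vartheta\preceq\theta$, and $h_\vartheta=0$ a.s. By Lemma 1(b), the optimal arm under $\vartheta$ is a.s. unique. Each active arm $a$ of $\vartheta$ thus has $\langle\theta_a-\vartheta_a,x\rangle=0$ with positive probability, and Assumption 1 gives $\vartheta_a=\theta_a$. So $\vartheta$ is a decoy.

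By compactness, for every $u>0$ and all large $j$, each point of $\Theta_j$ is within $u$ of a decoy.

**Step 4: the bound.** Choose $u$ with $\omega(4u)\le\varepsilon/2$. Then choose $j$ as in Step 3, with $4/j\le\varepsilon/2$. Call a round *settled* if it exploits a candidate in $\Theta_j$. This is determined before $x_t$ is drawn. By Steps 2 and 3 and Markov's inequality, the expected number of unsettled rounds is at most $4T/j+1+\mathbb EC_T/\delta$.

In a settled round, let $\theta'$ be a decoy within $u$ of the candidate, and let $A_t$ be its trap. In other rounds let $A_t=A^\star$. In a settled round, $a_t$ is $(2u+2Sc_t)$-optimal for $\theta'$ at $x_t$. So $a_t=\pi_{A_t}(x_t)$, unless $Sc_t>u$ or two means of $\theta'$ are within $4u$ at $x_t$. Consequently,
$$\sum_t\mathbb P(a_t\ne\pi_{A_t}(x_t))\le\varepsilon T+1+(1/\delta+S/u)\,\mathbb EC_T.$$
The finitely many small horizons are absorbed in $\Gamma$.

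**Step 5: no regret.** Without attack, all blocks are calm. A candidate exploited at level at least $j\ge K$ has passed (C1) in the audit of $M_a$, where $a$ is pulled in every round. On $\mathcal E$, (9) gives
$$\mathbb E|\langle\theta_a-\vartheta_a,x\rangle|\le\eta_j:=S\sqrt{20/j}+1/j\quad\text{for all }a.$$
The greedy policy of such a candidate has expected regret at most $K\eta_j$ per round. By Step 2, $\mathbb ER_T\le(K\eta_j+4/j)T+1$ for large $T$. Since $j$ is arbitrary, $\mathbb ER_T=o(T)$. ∎

### A.4 Proof of Theorem 1

If $A^\dagger$ contains a trap, it is attackable by Theorem 2.

Suppose that it contains none. For a trap $A$, the policy $\pi_A$ pulls each arm of $A$ with positive probability. There are finitely many traps, so $\mathbb P(\pi_A(x)\notin A^\dagger)\ge p>0$ for all of them. Since $A_t$ is determined before $x_t$, Theorem 3 with $\varepsilon=p/2$ gives
$$\mathbb E\bar N_T(A^\dagger)\ge pT/2-\Gamma(1+\mathbb EC_T).$$
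This proves parts 1 and 2.

Let $V_*$ be the minimum of $V$ over traps. By Theorem 3, the expected reward of Audit is at least $(V_*-\varepsilon)T-\Gamma(1+\mathbb EC_T)$ for every $\varepsilon>0$. Conversely, apply Theorem 2 to a minimizing trap. Against any no-regret algorithm this attack has sublinear cost, and it simulates an instance whose optimal reward per round is $V_*$. ∎

### A.5 Proof of Proposition 1

Necessity follows from Theorem 1 and (2). Conversely, let $A$ satisfy (2). The variables $\mu_A$ and $Py$ determine each other, and the reflection $x\mapsto x^\circ$ preserves both $\rho$ and $Py$. Hence
$$\mu'_b(x):=\mathbb E[\mu_b\mid\mu_A]=\tfrac12\big(\mu_b(x)+\mu_b(x^\circ)\big)=\bar\mu_b+\langle v_b,Py\rangle.$$
This function is linear in $x$, so it defines a parameter $\theta'$, which agrees with $\theta$ on $A$. Conditional Jensen's inequality gives $\theta'\preceq\theta$. By (2) and Lemma 1(b), the active arms of $\theta'$ lie in $A$. So $\theta'$ is a decoy whose trap is contained in $A$.

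The mirror attack randomizes on a reflection-invariant set of probability at most $2\mathbb P(\pi_t(x)\notin A)$. Its reports therefore have law $\rho$. Given a report in that set, the true context is equally likely to be the report or its image, which gives (5). Outside that set, the report is true and the pulled arm lies in $A$, so (5) holds again. The proof of Theorem 2 now applies.

For $A=\{a\}$, put $z=\langle v_a,y\rangle/\|v_a\|$. Condition (2) reads
$$\bar\mu_a-\bar\mu_b+z\,\langle v_a-v_b,v_a\rangle/\|v_a\|\ge0\quad\text{a.s.}$$
The essential extremes of $z$ are $\pm r_0$, which gives (3). ∎

### A.6 Proof of Proposition 2

**Part 1.** Let $\theta'$ be a decoy and $a$ one of its active arms. Lemma 1(c) with $A=\{a\}$ gives $\mathbb E[\langle\theta'_b-\theta_b,x\rangle\mid\mu_a]=0$. So $\theta'_b=\theta_b$ for all $b$. The only trap is $A^\star$, and Theorem 3 bounds the regret.

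**Part 2.** Polynomials are dense in the continuous functions on a compact interval. So $\beta$ is identifying if and only if the vectors $\mathbb E[x\langle\beta,x\rangle^k]$, $k\ge0$, span $\mathbb R^d$. The $d\times d$ minors of this family are polynomials in $\beta$. Either all vanish identically, or one is nonzero almost everywhere.

**Part 3.** After an invertible linear change of coordinates, $x=(1,y)$ with $\mathbb Ey=0$. Index the coordinates from 0. Suppose that $\mathbb E[\langle v,x\rangle\mid\langle\beta,x\rangle]=0$. Taking expectations gives $v_0=0$. Let $\Lambda_i(s)=\log\mathbb Ee^{sy_i}$. Multiplying by $e^{s\langle\beta,x\rangle}$ and using independence gives
$$\sum_{i\ge1}v_i\Lambda_i'(s\beta_i)=0\quad\text{for all }s\in\mathbb R.$$

Each $y_i$ is bounded and nonconstant. So $\Lambda_i'$ is real-analytic, bounded and nonconstant, and infinitely many of its Taylor coefficients $\lambda_{i,k}$ at zero are nonzero. Choose distinct $k_1,\dots,k_{d-1}$ with $\lambda_{i,k_i}\ne0$. Then $\sum_iv_i\lambda_{i,k_l}\beta_i^{k_l}=0$ for each $l$.

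In the determinant of this system, distinct permutations give distinct monomials in $\beta$, and the diagonal monomial has a nonzero coefficient. The determinant is therefore nonzero for almost every $\beta$, which forces $v=0$. ∎

### A.7 Proof of Theorem 4

**Concentration.** Consider the following sequences, for all arms $a$ and all $s\in\mathcal G$:

- the martingale differences $\mathbf 1\{a_t=a\}(r_t-\mu_a(x_t))$, and their products with each coordinate of $\tilde x_t$;
- $(\mu_a(x_t)-s)_+$, $\mathbf 1\{|\mu_a(x_t)-s|\le\gamma^8\}$, and the coordinates of $x_t\mathbf 1\{\mu_a(x_t)\le s\}$;
- the indicator that $a$ beats every other arm at $x_t$ by more than $\gamma^3/2$;
- $\mathbf 1\{|\langle v,x_t\rangle|\le3\gamma^4\}$, for $v$ in a $\gamma^4$-net of the unit sphere of size at most $(3\gamma^{-4})^d$.

There are at most $2\exp(\gamma^{-2}/5)$ sequences, all with values in $[-1,1]$. Let $\mathcal E$ be the event that on every time interval, of any length $N$, each average is within $\sqrt{\ell/N}$ of its mean. By Azuma–Hoeffding,
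$$\mathbb P(\mathcal E^c)\le4T^2\exp(\gamma^{-2}/5-\ell/2)\le1/T.$$
On a probing block, the deviation is at most $\tau$.

Let $C^{(k)}$ be the cost paid in epoch $k$. Call a complete epoch *quiet* if $N_k\ge\gamma^{-52}\ell$ and $C^{(k)}\le\gamma^{26}N_k$. In Steps 1 to 3, we work on $\mathcal E$, in an epoch $k$ such that epoch $k-1$ is quiet. Put $N=N_{k-1}$.

**Step 1: estimates from the previous epoch.** Fix a unit vector $v$. If $|\langle v,\tilde x_t\rangle|<\gamma^4$, then either $c_t>\gamma^4$ or the nearest net point $v'$ has $|\langle v',x_t\rangle|\le3\gamma^4$. The fraction of such rounds is at most $\gamma^{22}+3\gamma^3+\gamma^{26}\le\gamma^2/2$.

The design matrix of each $b\in H$ is therefore at least $\tfrac12\gamma^{10}NI$. It follows that
$$\|\hat\theta_b-\theta_b\|\le\epsilon_k:=2\gamma^{-11}\Big(\sqrt{\ell/N}+C^{(k-1)}/N\Big)\le4\gamma^{15}\qquad(b\in H).\tag{10}$$
For the anchor $a$, this gives
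$$|\langle\hat\theta_a,\tilde x_t\rangle-\mu_a(x_t)|\le4\gamma^{15}+c_t/\gamma.\tag{11}$$
These two numbers lie on different sides of $s$ only if $|\mu_a(x_t)-s|\le\gamma^8$ or $c_t>\gamma^{10}$. In epoch $k-1$, the fraction of such rounds is at most $\gamma^7+\gamma^{26}+\gamma^{16}$. Hence
$$|\hat g_s-\mathbb E(\mu_a-s)_+|\le\tau,\qquad\|\hat m_s-m_a(s)\|\le2\gamma^7.\tag{12}$$

**Step 2: probes.** In a probing block for $(b,s)$, call a round *misrouted* if $\mathbf 1\{a_t=a\}\ne\mathbf 1\{\mu_a(x_t)>s\}$. We have the identity
$$(\mu_a(x_t)-s)_+-(\mu_a(x_t)-s)\mathbf 1\{a_t=a\}=|\mu_a(x_t)-s|\,\mathbf 1\{t\text{ is misrouted}\}.$$
Let $D$ be the block average of the right side. By (12) and concentration, $|\hat g_s-Z-D|\le3\tau$.

*A rejected block is expensive for the attacker.* Such a block has $D>2\tau$. In a misrouted round, $s$ lies between the two numbers compared in (11), so $D\le\tau+\operatorname{avg}c_t/\gamma$. The block therefore costs more than $\gamma^{15}n$. At most $K|\mathcal G|\le2\gamma^{-4}$ blocks are accepted, and at most one is unfinished. So the number of probing rounds in epoch $k$ is at most
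$$\gamma^{-33}\ell+\gamma^{-15}C^{(k)}.\tag{13}$$

*An accepted block is accurate, whatever was spent on it.* Such a block has $D\le8\tau$. Its fraction of misrouted rounds is thus at most $\gamma^7+\tau+8\tau/\gamma^8\le9\gamma^6$. Together with (12),
$$|Y_{b,s}-\langle\theta_b,\hat m_s\rangle|\le\tau+9\gamma^6+S\sqrt d\,\tau+2S\gamma^7\le12\gamma^6.$$
By (R1), moving $s\in[0,1]$ to the grid changes $m_a(s)$ by at most $\gamma^2$. Then (R3) and (12) give $\max_{s\in\mathcal G}|\langle v,\hat m_s\rangle|\ge\gamma\|v\|/2$ for all $v$. The minimizer $\hat\theta_b$ fits the values $Y_{b,s}$ at least as well as $\theta_b$ does. So, if probing is completed,
$$\|\hat\theta_b-\theta_b\|\le48\gamma^5\le\gamma^4\qquad(b\notin H).\tag{14}$$

**Step 3: all active arms enter $H$.** Suppose that epoch $k$ is also quiet. By (13), exploitation lasts at least $N_k/2$ rounds. By (R1) and (R2), an active arm beats all others by more than $\gamma^3/2$ with probability at least $\gamma-K\gamma^2/2\ge\gamma/2$.

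When $c_t\le\gamma^5$, each index is within $3\gamma^4$ of the true mean, so an arm with this margin is pulled. Each active arm is therefore pulled at least
$$\tfrac12N_k\big(\gamma/2-\sqrt2\,\gamma^{26}\big)-\gamma^{21}N_k\ge\gamma^2N_k$$
times. Thus $A^\star\subseteq H$ in epoch $k+1$.

**Step 4: regret.** Call an exploitation round of epoch $k$ *good* if epoch $k-1$ is quiet, $A^\star\subseteq H$, and (10) and (14) hold. This is determined before $x_t$ is drawn.

In a good round, no index exceeds its true mean by more than $\epsilon_k+Sc_t$. The optimal arm is a.s. in $H$, so its index falls short by at most the same amount. The regret of the round is thus at most $2\epsilon_k+2Sc_t$. Distinguishing whether $Sc_t\ge\epsilon_k$, it is also at most
$$4Sc_t+4\epsilon_k\mathbf 1\{\exists b\ne b':|\mu_b(x_t)-\mu_{b'}(x_t)|\le4\epsilon_k\}.$$
By (R1), the second term has conditional mean at most $8\gamma^{-3}\epsilon_k^2$. Moreover, $N_k\epsilon_k^2\le16\gamma^{-22}(\ell+C^{(k-1)})$, and there are at most $3\log T$ epochs. The good rounds therefore contribute at most
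$$4\gamma^{-1}\mathbb EC_T+128\gamma^{-25}(3\ell\log T+\mathbb EC_T).$$

On $\mathcal E$, Steps 1 to 3 show that every other round belongs to one of three groups.

- Epochs 0 and 1 contain 3 rounds.
- The two epochs after a non-quiet epoch $i$ contain at most $6N_i$ rounds. These total at most $12\gamma^{-52}\ell+6\gamma^{-26}C_T$.
- Probing rounds after a quiet epoch total at most $3\gamma^{-33}\ell\log T+\gamma^{-15}C_T$, by (13).

Each of these rounds has regret at most 1, and $\mathcal E^c$ contributes at most 1. Summing, with $\ell=\gamma^{-2}\log T$ and $\gamma\le1/100$, gives the stated bound.

**Regularity.** For a unit vector $v$, write $\langle v,x\rangle=v_0+\langle v',y\rangle$. The norm of $(v_0,v')$ is bounded below, since $W$ is invertible. If $\|v'\|$ is below a small constant, this variable is bounded away from zero. Otherwise its density is uniformly bounded, because $y$ has bounded density and bounded support. This proves (R1) for $\langle v,x\rangle$, and hence for $\mu_a-\mu_b$.

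An identifying $\theta_a$ makes $\mu_a$ nonconstant when $d\ge2$. So $\mu_a$ has a bounded density, which completes (R1). Condition (R2) holds for small $\gamma$ by definition. Finally, the seminorm $v\mapsto\sup_s|\langle v,m_a(s)\rangle|$ vanishes only if $\mathbb E[\langle v,x\rangle\mid\mu_a]=0$, that is, only at $v=0$. It is therefore a norm on $\mathbb R^d$, which gives (R3). ∎
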